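# A CONVERGENCE THEORY FOR LINKING VALUES OF NONCONVEX INTEGRALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The linking value of a saddle function $F(u)+G(u,t)$ is its minimax when $u$ must depend continuously on a finite dimensional variable $t$. Mountain pass levels are examples. Epi/hypo-convergence does not preserve this value in general. We prove that it does, for suitably converging boundary values, in two classes of nonconvex integrals: vectorial integrals with $p$-growth whose limit integrand is uniformly continuous in $x$, and multiwell phase transition energies with convex gradient term and semiconvex potential in dimension at least two. In particular, energy barriers pass to the limit in nonconvex periodic and stochastic homogenization. The method also yields Palais–Smale sequences for saddle integrals in two infinite dimensional variables, when the integrand has a Lipschitz derivative, is strongly quasiconvex in one variable and is anticoercive in the other.

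**1. Introduction.** Attouch and Wets [**2**] showed that saddle points pass to the limit under epi/hypo-convergence. They stressed that their theory is built for functions that have saddle points, and they left aside other minimax quantities. Nonconvex problems of mechanics often have no saddle point in that global sense. Their unstable equilibria are instead sought at levels of the form

$$\inf_\gamma\ \sup_{t\in K}\ [F(\gamma(t))+G(\gamma(t),t)], \tag{1.1}$$

where $K$ is a compact polyhedron and $\gamma$ runs through the continuous maps with prescribed values on a part of $K$. We call (1.1) the *linking value*. When $K$ is an interval and $G$ does not depend on $t$, it is the energy barrier between two states.

Thin ridges are invisible in an epi-limit, but a continuous path may have to cross them. So (1.1) need not converge when $F$ is replaced by an epi-convergent sequence. We show that for large classes of integral functionals it does converge. One state can be turned into a nearby one a small region at a time, and this leads around the ridges.

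In §2 we isolate a condition on the filling of small spheres, and show that it forces the convergence of linking values. In §3 we treat integrals $\int f_\nu(x,\nabla u)\,dx$ with growth of order $p>1$ and no convexity assumption. We prove convergence whenever the limit integrand is uniformly continuous in $x$, in the sense of (3.1). This covers periodic homogenization, stochastic homogenization and relaxation. In §4 we treat vectorial phase transition energies in dimension $d\geqslant2$, with convex gradient term and semiconvex superquadratic potential. There the dependence on $x$ is arbitrary, and nothing need be known about the form of the limit.

In §5 the maximizing variable is also infinite dimensional. Suppose $f(\xi,\eta)$ has a Lipschitz derivative, is strongly quasiconvex in $\xi$ and is anticoercive in $\eta$. We show that the Euler system of $\int f(\nabla u,\nabla v)\,dx$ is then solvable for a dense set of right-hand sides.

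These results have two limitations. The convergence theorems concern values, and do not assert the convergence of critical points. Also, we do not know whether the system in §5 is solvable for every right-hand side.

For convex functionals, convergence of minimax values was proved by Champion and De Pascale [**5**] and by Degiovanni and Marzocchi [**7**]. Jerrard and Sternberg [**11**] obtain critical values from a saddle of the limit, under the hypothesis that continuous recovery families exist. Noris, Tavares, Terracini and Verzini [**18**] treat a singularly perturbed system. The work closest to §4 concerns the scalar Allen–Cahn energy on a closed manifold, where Gaspar and Guaraco [**9**] proved the lower bound for the widths and Dey [**8**] the matching upper bound. We know of no earlier result of this kind for general nonconvex sequences.

Several tools are borrowed. Local connectedness of level sets goes back to Morse [**15**], and interpolation by cutting and pasting to Almgren [**1**] and Pitts [**19**]. The choice of a layer of small energy is De Giorgi's. Dilations were applied to quasiconvex integrals by Knops and Stuart [**12**] and by Taheri [**20**]. The last step of §5 is a location argument of the type found in [**10**].

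**2. Linking values.** Let $(Z,\rho)$ be a complete metric space, and let $X\subset Z$ carry a finer topology. A map is *strong* if it is continuous into $X$. Distances, diameters and limits refer to $\rho$.

We consider functions $F_\nu\colon Z\to[0,+\infty]$ that equal $+\infty$ off $X$. They *epi-converge* to $F$ if $\liminf F_\nu(u_\nu)\geqslant F(u)$ whenever $u_\nu\to u$, and every $u$ has a *recovery sequence* $u_\nu\to u$ with $F_\nu(u_\nu)\to F(u)$. They are *equicoercive* if $\{u_j\}$ has a cluster point whenever $\nu_j\to\infty$ and $F_{\nu_j}(u_j)$ is bounded. Both properties are assumed throughout this section.

Let $K$ be a compact polyhedron and $L$ a subpolyhedron, possibly empty. Triangulations of $K$ always have $L$ as a subcomplex. A *coupling* is a continuous function $G\colon Z\times K\to R$ such that $G\geqslant-\frac12F_\nu-C$ for some $C$ and all large $\nu$. The saddle functions

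$$\Phi_\nu(u,t)=F_\nu(u)+G(u,t)$$

then epi/hypo-converge to $\Phi=F+G$, by [**2**, Proposition 3.8].

The *height* of a map $\gamma$ is $\operatorname{ht}(\Phi,\gamma)=\sup_t\Phi(\gamma(t),t)$, the supremum being taken over the domain of $\gamma$. For $\alpha$ defined on $L$, put

$$c(\Phi,\alpha)=\inf\{\operatorname{ht}(\Phi,\gamma)\mid\gamma\text{ is a strong extension of }\alpha\text{ to }K\}. \tag{2.1}$$

We write $\bar c(\Phi,\alpha)$ when all $\rho$-continuous extensions are admitted. If $L=\varnothing$, these numbers lie between the maximin and the minimax of a function $\Phi$ that is infinite off $X\times K$. They therefore equal its saddle value when there is one.

2.2 EXAMPLE. Take $Z=X=R$, $F_\nu(u)=u^2+\sin^2\nu u$, $G=0$, $K=[0,1]$ and $L=\{0,1\}$. Let $\alpha_\nu(0)=0$ and $\alpha_\nu(1)=\pi/\nu$. Both are recovery sequences for $0$. Yet $c(\Phi_\nu,\alpha_\nu)\to1$, while the linking value of the limit is $0$.

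Equicoercivity and an argument by contradiction give the following fact. For any $b$, any $\eta>0$ and all large $\nu$,

$$\Phi_\nu(u,t)\leqslant b\ \Longrightarrow\ \Phi(u',t)<b+\eta\ \text{ for some }u'\text{ with }\rho(u,u')<\eta. \tag{2.3}$$

2.4 DEFINITION. The sequence $\{F_\nu\}$ *fills spheres* if, given $k$, $b$, $\delta>0$ and $u$ with $F(u)\leqslant b$, there is $\eta>0$ such that the following holds for all large $\nu$. Every strong map $\sigma$ of a sphere of dimension less than $k$, with $\rho(\sigma,u)\leqslant\eta$ and $F_\nu\circ\sigma\leqslant b$, has a strong extension $\bar\sigma$ to the ball with

$$\rho(\bar\sigma,u)\leqslant\delta,\qquad F_\nu\circ\bar\sigma\leqslant\sup F_\nu\circ\sigma+\delta.$$

A single function fills spheres if the corresponding constant sequence does.

2.5 LEMMA. *Suppose $\{F_\nu\}$ fills spheres. Given $k$, $b$ and $\delta>0$, there are $\eta>0$ and $\nu_0$ with the following property.*

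(i) *Let $\nu\geqslant\nu_0$. Let $P$ be any finite simplicial complex of dimension at most $k$, and $P'$ a subcomplex containing all the vertices. Let $\sigma$ be a strong map on $P'$ such that $F_\nu\circ\sigma\leqslant b$ and $\operatorname{diam}\sigma(\Delta\cap P')\leqslant\eta$ for every simplex $\Delta$ of $P$. Then $\sigma$ has a strong extension to $P$ with*

$$\operatorname{diam}\sigma(\Delta)\leqslant\delta,\qquad\sup_\Delta F_\nu\circ\sigma\leqslant\sup_{\Delta\cap P'}F_\nu\circ\sigma+\delta .$$

(ii) *Fix $K$ and $G$, allow $\eta$ and $\nu_0$ to depend on them, and let $P$ be a triangulation of $K$ of mesh at most $\eta$. Then* (i) *remains true if the hypothesis on $F_\nu\circ\sigma$ is replaced by $\operatorname{ht}(\Phi_\nu,\sigma)\leqslant b$, and the conclusion on $F_\nu\circ\sigma$ by $\operatorname{ht}(\Phi_\nu,\sigma)\leqslant b+\delta$.*

PROOF. The filling property is uniform, in the following sense. Given $\delta'>0$, for large $\nu$ every sphere of small enough diameter on which $F_\nu\leqslant b+\delta$ bounds a ball of diameter at most $\delta'$, and $\sup F_\nu$ increases by at most $\delta'$. Otherwise equicoercivity would make a sequence of counterexamples shrink to a point $u$ with $F(u)\leqslant b+\delta$, contrary to Definition 2.4.

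Put $\eta_k=\delta$. For $j=k,\dots,1$ choose $\eta_{j-1}\leqslant\eta_j/3$ small enough for $\delta'=\min(\eta_j/3,\delta/k)$, and let $\eta=\eta_0$. Extend $\sigma$ over the missing simplices in order of dimension. After the $j$-simplices have been filled, the part of $\sigma(\Delta)$ already defined has diameter at most $\eta_{j-1}+2\eta_j/3\leqslant\eta_j$. This proves (i).

In (ii), the bound on the height gives $F_\nu\circ\sigma\leqslant b'=2(b+C)$. By equicoercivity there is $\delta'\leqslant\delta/2$ such that, for large $\nu$,

$$|G(u,t)-G(u',t')|\leqslant\delta/2\quad\text{if }F_\nu(u)\leqslant b',\ \rho(u,u')\leqslant\delta',\ |t-t'|\leqslant\delta'.$$

Apply (i) with $b'$ and $\delta'$, taking $\eta\leqslant\delta'$. □

2.6 THEOREM. *Suppose $\{F_\nu\}$ is equicoercive, epi-converges to $F$ and fills spheres. Let $G$ be a coupling and let $\alpha\colon L\to Z$ be continuous. If strong maps $\alpha_\nu$ converge uniformly to $\alpha$, then*

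$$\liminf c(\Phi_\nu,\alpha_\nu)\geqslant\bar c(\Phi,\alpha).$$

*If also $\limsup\operatorname{ht}(\Phi_\nu,\alpha_\nu)\leqslant\bar c(\Phi,\alpha)$, then $c(\Phi_\nu,\alpha_\nu)\to\bar c(\Phi,\alpha)$. Finally, if $\operatorname{ht}(\Phi,\alpha)<\infty$, there are such $\alpha_\nu$ with $\limsup\operatorname{ht}(\Phi_\nu,\alpha_\nu)\leqslant\operatorname{ht}(\Phi,\alpha)$.*

PROOF. We begin with the upper bound. Let $\gamma$ be a continuous extension of $\alpha$ of height less than $b$. Given $\delta$, take $\eta\leqslant\delta$ from Lemma 2.5(ii). Triangulate $K$ with mesh at most $\eta$ and with $\operatorname{diam}\gamma(\Delta)\leqslant\eta/2$. Use $\alpha_\nu$ on $L$, and a recovery sequence for $\gamma(t)$ at each vertex $t\notin L$. For large $\nu$ the lemma gives an extension of height at most $b+\delta$, lying within $2\delta$ of $\gamma$. This proves the upper bound. The same construction on the pair $(L,\varnothing)$, followed by a diagonal choice, proves the last assertion.

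For the lower bound, suppose $c(\Phi_\nu,\alpha_\nu)<b$ for all $\nu$ in an infinite set $N$. Put

$$\delta_j=2^{-j}\delta,\qquad b_1=b,\qquad b_{j+1}=b_j+2\delta_j .$$

Let $\eta_j\leqslant\delta_j$ be given by Lemma 2.5(ii) for $b_j+\delta_j$ and $\delta_j$. We construct increasing $\nu_j\in N$ and strong extensions $\gamma_j$ of $\alpha_{\nu_j}$ with $\operatorname{ht}(\Phi_{\nu_j},\gamma_j)\leqslant b_j$. Each $\nu_j$ is taken so large that (2.3) holds for $b_j$ and $\eta_j/4$, and that $\rho(\alpha_\nu,\alpha)<\eta_j/8$ for $\nu\geqslant\nu_j$. The map $\gamma_1$ exists by hypothesis.

Given $\gamma_j$, triangulate $K$ with mesh at most $\eta_j$ and with $\operatorname{diam}\gamma_j(\Delta)\leqslant\eta_j/2$. At each vertex $t\notin L$, apply (2.3) to $\gamma_j(t)$ and take a recovery sequence for $u'$. For $\nu_{j+1}$ large, its term of index $\nu_{j+1}$ is within $\eta_j/4$ of $\gamma_j(t)$ and has height at most $b_j+\delta_j$. On $L$ use $\alpha_{\nu_{j+1}}$, whose height is less than $b$. The lemma now gives $\gamma_{j+1}$, and $\rho(\gamma_{j+1},\gamma_j)\leqslant2\delta_j$.

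The $\gamma_j$ converge uniformly to a continuous extension of $\alpha$. By epi-convergence its height is at most $b+2\delta$. □

2.7 REMARK. Suppose $X$ and $Z$ are normed spaces, the $F_\nu$ are even, and $(K,L)$ carries a free simplicial involution $t\mapsto-t$ with $G(-u,-t)=G(u,t)$. Then Theorem 2.6 also holds when all maps are required to be odd. One uses invariant triangulations, makes each choice on one simplex of a pair, and reflects it to the other.

**3. Linking values. Integrals with $p$-growth.** From now on $\Omega\subset R^d$ is a bounded Lipschitz domain. After a change of scale, $\Omega\subset\,]\frac14,\frac34[^d$. Let $1<p<\infty$.

Recall that $g\colon R^{m\times d}\to R$ is *quasiconvex* if $\int[g(\xi+\nabla y)-g(\xi)]\,dx\geqslant0$ for all $\xi$ and all smooth compactly supported $y$. Let $\mathcal Q$ be the class of integrands $g(x,\xi)$ that are quasiconvex in $\xi$ and satisfy

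$$|g(x,\xi)-g(x',\xi')|\leqslant\Lambda(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|+\omega(|x-x'|)(1+|\xi|^p) \tag{3.1}$$

for some $\Lambda$ and some modulus of continuity $\omega$. Every quasiconvex $g(\xi)$ with $|g|\leqslant C(1+|\xi|^p)$ belongs to $\mathcal Q$ [**6**].

The next proposition is the main technical result. The difficulty is that a continuous family can carry a concentration of energy across any given cut, and multiplying such a concentration by a cutoff function may raise its energy. We remove concentrations by dilation instead, and we let the cuts depend on the parameter.

3.2 PROPOSITION. *Let $I$ be a limit, uniform on bounded subsets of $W_0^{1,p}(\Omega;R^m)$, of functionals $\int_\Omega g(x,\nabla z)\,dx$ with $g\in\mathcal Q$. Given $k$, $M$ and $\delta>0$, there is $\eta>0$ with the following property. Let $S$ be a compact polyhedron of dimension less than $k$, and let $z\colon S\to W_0^{1,p}$ be continuous, with $\|\nabla z(t)\|_p\leqslant M$ and $\|z(t)\|_p\leqslant\eta$. Then there is a homotopy $z(t,\tau)$ in $W_0^{1,p}$ from $z$ to $0$ with*

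$$\|\nabla z(t,\tau)\|_p\leqslant M+1,\qquad\|z(t,\tau)\|_p\leqslant\delta,\qquad I(z(t,\tau))\leqslant I(z(t))+\delta.$$

PROOF. We may assume $I(z)=\int g(x,\nabla z)\,dx$ with $g\in\mathcal Q$. We shall choose, in this order, a number of rounds $J$, a radius $r$, a number of layers $N$, and $\eta$. Lemma A.2 supplies patches $B_a$ of size $r$, centers $x_a$, dilates $B_a^\tau$ and a partition of unity $\{\chi_a\}$. Put

$$\mathcal N(z)=\int|\nabla z|^p,\qquad m_a(z)=\int\chi_a|\nabla z|^p .$$

In this proof $C$ depends only on $\Omega$.

*Step* 1. *One move.* Fix a patch and place the origin at $x_a$. Let $U_i=B_a^{1+i/N}$ for $0\leqslant i\leqslant N$. For $i\geqslant1$, let $\phi_i$ be a cutoff function equal to $1$ on $U_{i-1}$ and supported in $U_i$. Extend $z$ by zero, and for $0\leqslant s\leqslant1$ set

$$y=\phi_iz,\qquad y_s(x)=s\,y(x/s),\qquad y_0=0,\qquad z_s=z-y+y_s .$$

Since $\Omega\cap U_i$ is star-shaped, $z_s$ belongs to $W_0^{1,p}$, and it depends continuously on $(s,z)$. We have $z_1=z$ and $\|z_s\|_p\leqslant2\|z\|_p$. Moreover $z_s=z$ outside $U_i$, and $z_0=0$ on $B_a$. Let

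$$e=\|\nabla(z-y)\|_{L^p(U_i)}\leqslant\|\nabla z\|_{L^p(U_i\setminus U_{i-1})}+\|\nabla\phi_i\|_\infty\|z\|_p, \tag{3.3}$$

and suppose $e\leqslant1$ and $\|\nabla z\|_p\leqslant M+1$.

Let $q(x,\xi)$ vanish at $\xi=0$ and satisfy the Lipschitz bound in $\xi$ of (3.1). Put $Q(z)=\int q(x,\nabla z)$. Since $y_s$ vanishes outside $U_i$, Hölder's inequality gives $Q(z_s)=Q(z-y)+Q(y_s)+O(e)$. Subtracting the case $s=1$, we get

$$Q(z_s)-Q(z)=\int_{\Omega\cap U_i}[s^dq(sx,\nabla y)-q(x,\nabla y)]\,dx+O(e).$$

Write $D=(1-s^d)\mathcal N(y)$. The choices $q=|\xi|^p$ and $q=\chi_b|\xi|^p$ give

$$\mathcal N(z_s)=\mathcal N(z)-D+O(e),\qquad\sum_b|m_b(z_s)-m_b(z)|\leqslant CD+O(e), \tag{3.4}$$

because $\sum_b|s^d\chi_b(sx)-\chi_b(x)|\leqslant C(1-s^d)$ on $\Omega\cap U_i$. Next take $q=g(x,\xi)-g(x,0)$. Quasiconvexity gives $\int q(x_a,\nabla y)\geqslant0$, and therefore

$$I(z_s)\leqslant I(z)+4\omega(Cr)\int_{\Omega\cap B_a^2}(1+|\nabla y|^p)+O(e). \tag{3.5}$$

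The constants in $O(e)$ do not depend on $N$ or $\eta$.

*Step* 2. *One patch.* Let $z(t)$ be the current family, with $\|\nabla z(t)\|_p\leqslant M+1$. The open sets

$$O_i=\Big\{t\ \Big|\ \int_{U_i\setminus U_{i-1}}|\nabla z(t)|^p<2(M+1)^p/N\Big\},\qquad1\leqslant i\leqslant N,$$

cover $S$. Lemma A.1 gives a subordinate partition of unity $\{\theta_i\}$ with at most $k$ nonzero terms at each point. For $i=1,\dots,N$ in turn, perform move $i$ with $s$ decreasing from $1$ to $(1-k\theta_i(t))^+$. This is a homotopy of the whole family.

For each $t$ at most $k$ of these moves are nontrivial. One of them reaches $s=0$, and at that moment $m_a=0$. The layer $U_i\setminus U_{i-1}$ is untouched before move $i$. Hence in every nontrivial move the first term on the right of (3.3) is at most $2(M+1)N^{-1/p}$.

*Step* 3. *Rounds.* A round consists in treating every patch once, taking the disjoint families of Lemma A.2 one after another. In $J$ rounds, the number of nontrivial moves at a given $t$ is bounded independently of $N$. So by taking $N$ large and then $\eta$ small, we make $\|z\|_p$ and the sum of all the terms $O(e)$ as small as we please. We denote such quantities by $o(1)$. By (3.4) and induction, the bound $\|\nabla z\|_p\leqslant M+1$ persists.

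Consider a round that leads from $z$ to $z'$. Each $m_a$ vanishes at the end of some move, so (3.4) gives

$$\mathcal N(z)=\sum_am_a(z)\leqslant C\sum D+o(1),\qquad\mathcal N(z')=\mathcal N(z)-\sum D+o(1),$$

where $D$ is summed over the moves of the round. Thus

$$\mathcal N(z')\leqslant(1-1/C)\,\mathcal N(z)+o(1),$$

and the factor does not depend on $r$.

Choose $\beta\leqslant1$ so that $I$ oscillates by less than $\delta/3$ on $\{\|\nabla z\|_p\leqslant\beta\}$. Choose $J$ with $(1-1/C)^JM^p<\beta^p/2$. While a patch is treated, $\int_{B_a^2}|\nabla z|^p$ increases by at most $o(1)$, and it bounds $\mathcal N(y)$ up to $o(1)$. Summing (3.5) over each disjoint family, we find that during the $J$ rounds $I$ never exceeds its initial value by more than

$$CJk\,\omega(Cr)\big(|\Omega|+(M+1)^p\big)+o(1).$$

Choose $r$, and then $N$ and $\eta$, to make this less than $2\delta/3$ and to make the final family satisfy $\|\nabla z\|_p\leqslant\beta$. Finish by contracting that family linearly to $0$. □

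Now let $Z=L^p(\Omega;R^m)$ and $X=\bar u+W_0^{1,p}(\Omega;R^m)$, where $\bar u\in W^{1,p}$. Let $f_\nu$ and $f$ be Carathéodory integrands with

$$|\xi|^p\leqslant f_\nu(x,\xi),\ f(x,\xi)\leqslant\Lambda(1+|\xi|^p). \tag{3.6}$$

For $u\in X$ put $F_\nu(u,U)=\int_Uf_\nu(x,\nabla u)\,dx$ and $F_\nu(u)=F_\nu(u,\Omega)$. Define $F$ from $f$ in the same way. We assume the usual local form of epi-convergence:

(3.7) $\{F_\nu\}$ epi-converges to $F$, and $\liminf F_\nu(u_\nu,U)\geqslant F(u,U)$ for every open $U\subset\Omega$ whenever $u_\nu,u\in X$ and $u_\nu\to u$ in $L^p$.

Equicoercivity follows from (3.6). We do not claim that $\{F_\nu\}$ fills spheres. It suffices that $F$ does, because recovery sequences carry no concentrations.

3.8 THEOREM. *Suppose* (3.6) *and* (3.7) *hold and $f\in\mathcal Q$. Let $G$ be a coupling. Let $\alpha$ and $\alpha_\nu$ be strong maps on $L$, with $\alpha_\nu\to\alpha$ uniformly in $L^p$. Then*

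$$\liminf c(\Phi_\nu,\alpha_\nu)\geqslant c(\Phi,\alpha).$$

*If also $F_\nu\circ\alpha_\nu\to F\circ\alpha$ uniformly, then*

$$\lim c(\Phi_\nu,\alpha_\nu)=c(\Phi,\alpha).$$

*Every strong $\alpha$ admits such a sequence $\{\alpha_\nu\}$.*

PROOF. For $u\in X$, the functional $I(z)=F(u+z)$ satisfies the hypothesis of Proposition 3.2, as one sees by approximating $\nabla u$ in $L^p$ by smooth fields. Hence $F$ fills spheres. Also $G\geqslant-\frac12F-C$, so Lemma 2.5 applies to the constant sequence $F$.

Suppose $c(\Phi_\nu,\alpha_\nu)<b$ for infinitely many $\nu$. Then $\operatorname{ht}(\Phi,\alpha)\leqslant b$. Take $\eta\leqslant\delta$ from Lemma 2.5(ii), applied to $F$, $b+\delta$ and $\delta$. Fix one such $\nu$, so large that (2.3) holds with $\eta/4$ and $\rho(\alpha_\nu,\alpha)<\eta/4$. Let $\gamma$ extend $\alpha_\nu$ with height less than $b$, and triangulate $K$ with mesh at most $\eta$ and $\operatorname{diam}\gamma(\Delta)\leqslant\eta/2$. Use $\alpha$ on $L$, and the points $u'$ of (2.3) at the other vertices. The lemma gives $c(\Phi,\alpha)\leqslant b+2\delta$. This proves the lower bound.

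For the upper bound, let $\gamma$ be a strong extension of $\alpha$. Let $k=\dim K$, $0<h<\frac14$ and $0<\eta<1$. Choose a neighborhood $O_0$ of $L$, with a retraction $\pi$ onto $L$, on which $\|\gamma(\pi t)-\gamma(t)\|_{W^{1,p}}<\eta$. Put

$$u_0(t)=\alpha(\pi t),\qquad u_{0,\nu}(t)=\alpha_\nu(\pi t).$$

Cover $K\setminus O_0$ by open sets $O_1,\dots,O_n$ that miss $L$ and on which $\|\gamma(t)-u_i\|_{W^{1,p}}<\eta$ for some fixed $u_i\in X$. Let $u_{i,\nu}$ be a recovery sequence for $u_i$. With the functions $\psi_i$ of Lemma A.1, of width $h$, define

$$\gamma_\nu(t)=\sum_i\psi_i(t,x_1)\,u_{i,\nu}(t).$$

This is a strong extension of $\alpha_\nu$.

Let $t_\nu\to t$ along a subsequence on which the set $A$ of active indices is constant. For $i\in A$, the functions $v_\nu=u_{i,\nu}(t_\nu)$ form a recovery sequence for $u_i=u_i(t)$. Applying (3.7) to $\Omega\setminus S$, we obtain

$$\limsup F_\nu(v_\nu,S)\leqslant F(u_i,S)\quad\text{for every relatively closed }S\subset\Omega. \tag{3.9}$$

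Let $S_i$ be the strip $\Theta_{i-1}(t)\leqslant x_1\leqslant\Theta_i(t)$. Let $T$ be the union of the layers $\Theta_i(t)-h\leqslant x_1\leqslant\Theta_i(t)$ for $i\in A$, so that $|T|\leqslant(k+1)h$. Outside the corresponding layers for $t_\nu$, the function $\gamma_\nu(t_\nu)$ equals $u_{i,\nu}$ on the $i$th strip. Inside them, since $\sum\nabla\psi_i=0$,

$$|\nabla\gamma_\nu(t_\nu)|\leqslant\sum_{i\in A}\Big(|\nabla u_{i,\nu}|+\frac2h|u_{i,\nu}-\gamma(t)|\Big).$$

Apply (3.9) to slightly enlarged strips and layers, and let the enlargement shrink. With (3.6) this gives

$$\begin{aligned}\limsup F_\nu(\gamma_\nu(t_\nu))&\leqslant\sum_{i\in A}F(u_i,S_i)+C\Big(h+\sum_{i\in A}F(u_i,T)+(\eta/h)^p\Big)\\&\leqslant F(\gamma(t))+C\big(h+F(\gamma(t),T)+\eta+(\eta/h)^p\big),\end{aligned}$$

where $C$ does not depend on $h$, $\eta$ or $t$. The densities $f(x,\nabla\gamma(t))$ form a compact subset of $L^1$. So, given $\delta$, we may choose $h$ and then $\eta$ such that for large $\nu$

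$$F_\nu\circ\gamma_\nu\leqslant F\circ\gamma+\delta\quad\text{and}\quad\|\gamma_\nu-\gamma\|_p\leqslant\delta\quad\text{on }K.$$

A diagonal choice yields extensions $\gamma_\nu\to\gamma$ for which these bounds hold with $\delta=\delta_\nu\to0$. By epi-convergence and the continuity of $F\circ\gamma$, we then have $F_\nu\circ\gamma_\nu\to F\circ\gamma$ uniformly. The heights therefore converge, which proves the upper bound. The same construction on the pair $(L,\varnothing)$ proves the last assertion. □

The following facts are classical. Let $f_0(y,\xi)$ satisfy (3.6) and the Lipschitz bound in $\xi$ of (3.1), and put $f_\nu(x,\xi)=f_0(\nu x,\xi)$. If $f_0$ is periodic in $y$, then (3.7) holds with a quasiconvex integrand $f_{\rm hom}(\xi)$ that obeys (3.6) [**4**, **16**]. If $f_0$ is random, stationary and ergodic, the same holds almost surely with a deterministic $f_{\rm hom}$ [**14**]. If $f_0$ does not depend on $y$, then $f_{\rm hom}$ is its quasiconvex envelope [**6**]. Since $f_{\rm hom}\in\mathcal Q$, we obtain:

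3.10 COROLLARY. *The conclusions of Theorem 3.8 hold in periodic homogenization. In stationary ergodic homogenization they hold almost surely, simultaneously for all $K$, $L$, $G$ and $\alpha$. In particular, the energy barrier between any two recovery sequences converges to the homogenized barrier between their limits.*

3.11 COROLLARY. *Let $f_0(\xi)$ be as above and independent of $y$. Replacing $f_0$ by its quasiconvex envelope does not change $c(\Phi,\alpha)$, provided that it does not change the integral at the points of $\alpha(L)$.*

For the second corollary, take $\alpha_\nu=\alpha$.

**4. Linking values. Phase transitions.** Let $Z=L^2(\Omega;R^m)$, $X=H^1(\Omega;R^m)$ and $\varepsilon_\nu\downarrow0$. Consider

$$F_\nu(u)=\int_\Omega\Big[\varepsilon_\nu a_\nu(x,\nabla u)+\frac1{\varepsilon_\nu}W_\nu(x,u)\Big]dx .$$

The integrands are measurable in $x$, and we assume that

$$\begin{aligned}&a_\nu(x,\cdot)\text{ is convex},&&|\xi|^2\leqslant a_\nu(x,\xi)\leqslant\Lambda|\xi|^2,\\&W_\nu(x,\cdot)+\Lambda|\cdot|^2\text{ is convex},&&W\leqslant W_\nu(x,\cdot)\leqslant\Lambda W.\end{aligned} \tag{4.1}$$

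Here $W\geqslant0$ is continuous, its zeros form a finite nonempty set, and $W(u)/|u|^2\to\infty$ as $|u|\to\infty$. The coefficients may oscillate on any scale.

4.2 THEOREM. *Suppose $d\geqslant2$ and* (4.1) *holds. Then $\{F_\nu\}$ is equicoercive. If it epi-converges to $F$, it fills spheres, and so the conclusions of Theorem 2.6 and Remark 2.7 hold.*

An epi-convergent subsequence always exists, by [**2**, Theorem 2.6].

PROOF. Equicoercivity is the standard argument. Take a $C^1$ map $\zeta\colon R^m\to R^m$ of compact support that is identically equal to $a$ near each zero $a$ of $W$. Then $|D\zeta|\leqslant C\sqrt W$. A bound on $F_\nu(u_\nu)$ therefore bounds $\zeta(u_\nu)$ in $W^{1,1}\cap L^\infty$. Also $u_\nu-\zeta(u_\nu)\to0$ in $L^2$, because $|u-\zeta(u)|^2\leqslant\theta+C_\theta W(u)$ for every $\theta>0$.

Let $k,b,\delta,u$ be as in Definition 2.4, with $\delta\leqslant1$. Write $\varepsilon=\varepsilon_\nu$, and let $v=v_\nu$ be a recovery sequence for $u$. For $\eta\leqslant\delta/3$ small and $\nu$ large, we have $\|v-u\|_2\leqslant\eta$ and

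$$F_\nu(v)\leqslant F(u)+\delta/3,\qquad F_\nu(w)\geqslant F(u)-\delta/3\quad\text{if }\|w-u\|_2\leqslant3\eta. \tag{4.3}$$

Let $\sigma\colon S\to X$ be a sphere as in the definition. For a cutoff function $\phi$ with $|\nabla\phi|\leqslant(2k+3)/\varepsilon$, form the two complementary functions

$$w=\sigma+\phi(v-\sigma),\qquad w'=v-\phi(v-\sigma).$$

Both lie within $3\eta$ of $u$. Convexity and growth give $a_\nu(x,\xi+\xi')\leqslant(1+\theta)a_\nu(x,\xi)+C_\theta|\xi'|^2$. Together with the two convexity assumptions in (4.1), this yields

$$F_\nu(w)+F_\nu(w')\leqslant(1+\theta)[F_\nu(\sigma)+F_\nu(v)]+\frac{C_\theta}\varepsilon\int_{\{0<\phi<1\}}|\sigma-v|^2, \tag{4.4}$$

where $C_\theta$ does not depend on $\nu$ or $\eta$. We now construct a family of cutoffs, leading from $0$ to $1$, for which the last term stays small.

Let $\varepsilon<h<\frac18$. For the integers $i$ with $|i\varepsilon|\leqslant2$, let $T_i$ be the layer $(i-1)\varepsilon<x_1<i\varepsilon$ in $\Omega$, and set

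$$O_i=\Big\{(t,s)\in S\times[0,1]\ \Big|\ |i\varepsilon-s|<h,\ \ \frac1\varepsilon\int_{T_i}|\sigma(t)-v|^2<\frac{5\eta^2}h\Big\}.$$

These open sets cover $S\times[0,1]$, since at least $h/\varepsilon$ indices satisfy the first inequality and $\|\sigma(t)-v\|_2\leqslant2\eta$. Apply Lemma A.1 with width $\varepsilon$, and define

$$\phi(t,s,x)=\sum_i\psi_i(t,s,x_2)\,H\Big(\frac{i\varepsilon-x_1}\varepsilon\Big).$$

This function satisfies the required gradient bound. It is $0$ on $\Omega$ for $s=0$ and $1$ for $s=1$.

The set $\{0<\phi<1\}$ is contained in a staircase. Its steps lie in the active layers $T_i$, of which there are at most $k+1$. Its risers lie where $|x_1-s|<2h$ and $x_2$ belongs to one of at most $k+1$ intervals of length $\varepsilon$. They have total measure at most $4(k+1)h\varepsilon$. On the risers we use $|\sigma-v|^2\leqslant\theta'[W(\sigma)+W(v)]+C_{\theta'}$, and obtain

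$$\frac1\varepsilon\int_{\{0<\phi<1\}}|\sigma-v|^2\leqslant\frac{5(k+1)\eta^2}h+\theta'(2b+1)+4(k+1)C_{\theta'}h .$$

Choose $\theta$, $\theta'$, $h$ and $\eta$, in this order, so that the right side of (4.4) is at most $F_\nu(\sigma)+F_\nu(v)+\delta/3$. Applying (4.3) to $v$ and $w'$, we find $F_\nu(w)\leqslant F_\nu(\sigma)+\delta$. Thus $w$ is a strong homotopy from $\sigma$ to the constant $v$, with the required bounds. □

The classical minimax principle [**10**] states that a finite linking value of a $C^1$ functional satisfying the Palais–Smale condition is a critical value, provided that it exceeds the height of the boundary map. This gives exact solutions.

4.5 COROLLARY. *In Theorem 4.2, let $G$ be independent of $t$, and suppose each $\Phi_\nu$ is $C^1$ on $H^1$ and satisfies the Palais–Smale condition. If $\operatorname{ht}(\Phi,\alpha)<\bar c(\Phi,\alpha)<\infty$, then for large $\nu$ there are critical points $u_\nu$ of $\Phi_\nu$ with $\Phi_\nu(u_\nu)\to\bar c(\Phi,\alpha)$.*

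**5. Saddle integrals in two infinite dimensional variables.** Let $X=H_0^1(\Omega;R^m)$ and $Y=H_0^1(\Omega;R^n)$, both normed by $\|\nabla\cdot\|_2$. Consider

$$F(u,v)=\int_\Omega f(\nabla\bar u+\nabla u,\nabla\bar v+\nabla v)\,dx+G(u,v)-\ell(u,v).$$

Here $\bar u,\bar v\in H^1$ are boundary data, $\ell\in H^{-1}$, and $G$ is a bounded function on $L^2\times L^2$ with Lipschitz gradient. We assume that for some $\kappa>0$:

(5.1) $Df$ is Lipschitz, $f(\cdot,\eta)-\kappa|\cdot|^2$ is quasiconvex for every $\eta$, and $\int_\Omega f(0,\nabla v)\,dx\leqslant C-\kappa\|v\|^2$ on $Y$.

The last condition is what we call anticoercivity. It holds, for instance, if $f(0,\cdot)+\kappa|\cdot|^2$ is quasiconcave. The linking theorems of Benci and Rabinowitz [**3**] and of Kryszewski and Szulkin [**13**] require a compact nonlinearity or a weakly continuous gradient, and neither is available here. The Palais–Smale condition can fail even in the absence of $v$ [**17**].

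5.2 THEOREM. *Under* (5.1), *there is a real number $c^*$ with*

$$\sup_v\inf_uF\leqslant c^*\leqslant\inf_u\sup_vF,$$

*and there is a sequence $w_j\in X\times Y$ with $F(w_j)\to c^*$ and $\|\nabla F(w_j)\|\to0$. Consequently, for any boundary data in $H^1$, the system*

$$-\operatorname{div}Df(\nabla u,\nabla v)=\ell$$

*has a weak solution for a dense set of $\ell\in H^{-1}$.*

PROOF. The gradient of $F$ is Lipschitz. Comparison with $\int f(\nabla u,0)$ and $\int f(0,\nabla v)$ gives

$$F(u,v)\geqslant\frac\kappa2\|u\|^2-C(1+\|v\|^2),\qquad\sup_vF(0,v)<\infty. \tag{5.3}$$

Fix $w=(u,v)$, and let $I(z)$ be the integral term of $F(u+z,v)$. Proposition 3.2 applies to $I(z)$ and to $I(z)-\kappa\|z\|^2$. Applied to the latter, with $S$ a point, it shows that

$$\liminf\,[F(w_\nu)-\kappa\|w_\nu-w\|^2]\geqslant F(w)\quad\text{if }u_\nu\rightharpoonup u,\ v_\nu\to v. \tag{5.4}$$

Let $V\neq\{0\}$ be a finite dimensional subspace of $Y$, and let $R>0$. A *$(V,R)$-family* is a continuous map $\gamma=(u,v)\colon\Sigma\to X\times V$ such that:

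(a) $\Sigma$ is a compact smooth manifold with boundary, of the same dimension as $V$;

(b) $\|v\|>R$ on $\partial\Sigma$, and $v$ has degree $1$ modulo $2$ at the origin.

Let $c(V,R)$ be the infimum of $\max F\circ\gamma$ over these families, and put $c^*=\sup_{V,R}c(V,R)$. The image of $v$ contains the ball of radius $R$, and $u$ may be taken constant. This gives the stated bounds on $c^*$, and (5.3) shows that $c^*$ is finite.

Fix $0<\varepsilon<\frac13$, and choose $V$ and $R$ with $c(V,R)>c^*-\varepsilon$. Let $\{p_i\}$ be dense in $X\times V$, and put $d_\nu(w)=\min_{i\leqslant\nu}\|w-p_i\|$.

*Step* 1. *There is $\nu$ such that every $(V,R+1)$-family with $\|v\|\leqslant R+2$ and $F\circ\gamma\leqslant c^*+\varepsilon$ passes through a point $w$ with*

$$F(w)-\kappa\,d_\nu(w)^2\geqslant c^*-2\varepsilon. \tag{5.5}$$

Suppose that for each $\nu$ there is a counterexample $\gamma_\nu$. By (5.3) the images of the $\gamma_\nu$ are uniformly bounded. If points $w_\nu$ of these images converge weakly to $w$ along a subsequence, then $d_\nu(w_\nu)\leqslant\|w_\nu-w\|+o(1)$. So (5.4) shows that $w$ belongs to

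$$A=\{(u,v)\in X\times V\mid F(u,v)\leqslant c^*-2\varepsilon,\ \|v\|\leqslant R+2\}.$$

Hence the images of the $\gamma_\nu$ approach $A$ uniformly in $L^2$.

Define $E=F+((\|v\|-R-2)^+)^3$ on $X\times V$, and extend it by $+\infty$ to $Z=L^2\times V$. By (5.3) and (5.4), $E$ is bounded below and has compact sublevel sets. It also fills spheres. To see this, first move the $V$-component of a small sphere linearly to that of its center; this changes $E$ by $O(\eta)$. Then apply Proposition 3.2 to $I$. The terms $G$ and $\ell$ vary little along this homotopy, because they are weakly continuous on bounded sets.

For a large $\nu$, triangulate the domain of $\gamma_\nu$ finely and replace the value at each vertex by a nearby point of $A$. The constants of Lemma 2.5(i) depend on the complex only through its dimension. The lemma therefore gives a continuous map $\gamma'$ into $X\times V$ with

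$$F\circ\gamma'\leqslant E\circ\gamma'\leqslant c^*-\varepsilon,$$

whose $V$-component is within distance $1$ of that of $\gamma_\nu$. Then $\gamma'$ is a $(V,R)$-family, which contradicts the choice of $V$ and $R$.

*Step* 2. Fix $\nu$ as in Step 1. Let $P$ be the orthogonal projection of $X\times Y$ onto the span of $\nabla F(p_1),\dots,\nabla F(p_\nu)$. Choose a finite dimensional $V'\supset V$ such that $X\times V'$ contains this span. By the definition of $c^*$, there is a $(V',R+3)$-family on which $F<c^*+\varepsilon$. Let it evolve for unit time under

$$\dot w=-\frac{P\nabla F(w)}{\max(1,\|P\nabla F(w)\|)} .$$

The speed is at most $1$, and $\frac d{dt}F(w)\leqslant-\|\dot w\|^2$. The result is thus a $(V',R+2)$-family on which $F<c^*+\varepsilon$. By Lemma A.3, Step 1 and compactness, its image contains a point $w$ that satisfies (5.5). In particular,

$$|F(w)-c^*|\leqslant2\varepsilon,\qquad\|w-p_i\|\leqslant\sqrt{3\varepsilon/\kappa}\quad\text{for some }i\leqslant\nu .$$

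Along the trajectory that ends at $w$ we have $\int_0^1\|\dot w\|^2\,dt\leqslant3\varepsilon<1$. It therefore contains a point $w'$ with $\|P\nabla F(w')\|\leqslant\sqrt{3\varepsilon}$ and $\|w'-w\|\leqslant\sqrt{3\varepsilon}$. Since $\nabla F$ is Lipschitz,

$$\|\nabla F(p_i)\|=\|P\nabla F(p_i)\|\leqslant C\sqrt\varepsilon .$$

Hence $\|\nabla F(w)\|\leqslant C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ gives the sequence $w_j$.

When $G=0$, the pair $(\bar u,\bar v)+w_j$ solves the system exactly, with a right-hand side that tends to $\ell$ in $H^{-1}$. □

**Appendix.** We collect three elementary constructions. Put $H(r)=\min(1,r^+)$.

A.1 LEMMA. *A finite open cover $O_0,\dots,O_n$ of a compact polyhedron of dimension at most $k$ has a subordinate partition of unity $\{\theta_i\}$ such that, at each $t$, at most $k+1$ indices are* active, *that is, have $\theta_i(t)>0$.*

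*Let $\Theta_i=\theta_0+\dots+\theta_i$ and $\Theta_{-1}=0$. For a width $0<h<\frac14$ and for $\frac14\leqslant y\leqslant\frac34$, put*

$$\psi_i(t,y)=H\Big(\frac{\Theta_i(t)-y}h\Big)-H\Big(\frac{\Theta_{i-1}(t)-y}h\Big).$$

*These functions are nonnegative, have sum $1$, are $(2/h)$-Lipschitz in $y$, and vanish for inactive $i$. Moreover $\psi_i=1$ when $\Theta_{i-1}\leqslant y\leqslant\Theta_i-h$. If $t\mapsto u(t)$ is continuous from $O_i$ into $W^{1,p}$, then $t\mapsto\psi_i(t,x_j)u(t)$, extended by zero, is continuous into $W^{1,p}$.*

PROOF. Subdivide until the closed star of each vertex lies in some $O_i$, and assign the vertex to one such $i$. Let $\theta_i$ be the sum of the barycentric coordinates of the vertices assigned to $i$. The pointwise properties of $\psi_i$ are immediate. The last assertion follows by dominated convergence, because $\partial_y\psi_i$ is bounded and depends on $t$ continuously in measure. □

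A.2 LEMMA. *There is $C=C(\Omega)$ such that, for every small $r$, one can find finitely many open convex sets $B_a$, points $x_a\in\Omega\cap B_a$ and Lipschitz functions $\chi_a\geqslant0$ on $\Omega$ with the following properties, where $B_a^\tau=x_a+\tau(B_a-x_a)$.*

(i) *$\Omega\cap B_a^2$ is star-shaped about $x_a$, and $\operatorname{diam}B_a^2\leqslant Cr$.*

(ii) *The $B_a^2$ fall into at most $C$ families of pairwise disjoint sets.*

(iii) *$\chi_a=0$ off $B_a$, $\sum\chi_a=1$, and $\sum|\nabla\chi_a|\leqslant C/r$.*

PROOF. Take a maximal $(r/8)$-separated set $\{y_a\}$ in $\Omega$. If $\operatorname{dist}(y_a,\partial\Omega)\geqslant r/2$, let $x_a=y_a$ and $B_a=B(y_a,r/4)$.

Otherwise, use coordinates centered at a nearest boundary point, in which $\Omega$ is locally $\{x_d>\varphi(x')\}$. Let $\lambda\geqslant1$ bound the Lipschitz constants of these charts, and put

$$B_a=\{|x'|<r,\ |x_d|<8\lambda r\},\qquad x_a=(0,4\lambda r).$$

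For $|x'|<2r$ and $0\leqslant s\leqslant1$ we have $\varphi(sx')\leqslant s\varphi(x')+4\lambda r(1-s)$, which gives (i).

Each $B_a^2$ meets a bounded number of the others, which gives (ii). In both cases $B_a\supset B(y_a,r/4)$. So (iii) is obtained by dividing the functions $(r/4-|x-y_a|)^+$ by their sum. □

A.3 LEMMA. *Let $\gamma$ be a $(V',R')$-family, and let $\{0\}\neq V\subset V'$ and $0<R<R'$. Then every neighborhood of the image of $\gamma$ contains the image of a $(V,R)$-family with $\|v\|\leqslant R'$.*

PROOF. Approximate $v$ uniformly by a smooth map. By Sard's theorem, after a small translation $0$ is a regular value both of $v$ and of its component $v''$ orthogonal to $V$. Choose a regular value $R''\in\,]R,R'[$ of $\|v\|$ on the manifold $\{v''=0\}\setminus\partial\Sigma$. The set $\{v''=0,\ \|v\|\leqslant R''\}$ is a compact manifold with boundary, of the same dimension as $V$. It contains all the zeros of $v$, and these are regular and odd in number. Restrict $(u,v)$ to this set. □
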